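\documentclass{article}
\usepackage{geometry,amsfonts,amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\C{{\mathbb C}}
\def\J{{\mathcal J}}
\def\Q{{\mathcal Q}}
\def\OO{{\mathcal O}}
\def\PP{{\mathcal P}}
\def\EE{{\mathcal E}}
\def\HH{{\mathcal H}}
\DeclareMathOperator{\Rank}{\mathsf{rank}}
\DeclareMathOperator{\tr}{\mathsf{tr}}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}

\title{A local-to-global Eckart--Young theorem\\ for tree patterns of missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the patterns of observed entries for which the best rank $K$ approximation error is bounded, for all $K$ and all data, by a multiple of the Eckart--Young errors of the fully observed blocks. They are the patterns whose bipartite graph has no induced domino and no induced cycle of length at least six. All staircase patterns (monotone missing data) are among them. For such a pattern in an $m\times n$ matrix, a relaxation built from convex envelopes of weighted blocks gives the optimal squared error up to the factor $2\min\{K+1,O(\log(m+n))\}$. Rounding two semidefinite programs yields a matrix of rank at most $K$ that achieves this factor in expectation, up to any tolerance. For staircases we also obtain an exact variational formula for the error, and show that the worst-case gap of the semidefinite program has order $\log(m+n)$.
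\end{abstract}

\section{Introduction}
Let $F$ be a complex $m\times n$ matrix of which only the entries indexed by a set $\Omega$, the \emph{pattern}, have been observed. We write $\|\cdot\|$ for the Frobenius norm and $\|A\|_\Omega^2=\sum_{(i,j)\in\Omega}|A_{ij}|^2$. Given $K\geq1$, we study
\begin{equation}\label{problem}
E_K(F)=\inf\bigl\{\|A-F\|_\Omega^2:\ \Rank A\leq K\bigr\}.
\end{equation}
All arguments below apply equally to real matrices. When nothing is missing, the Eckart--Young theorem \cite{EY} says that \eqref{problem} equals
$$\tau_K(F)=\sum_{j>K}\sigma_j(F)^2 .$$
With missing entries the infimum need not be attained, and computing it is NP-hard already for $K=1$ \cite{GG}.

For complete data, Andersson, Carlsson and Olsson \cite{ACO} showed that the convex envelope of the rank constrained misfit is $\Q_K(A)+\|A-F\|^2$, where $\Q_K$ is an explicit function of the singular values of $A$. For incomplete data, Larsson and Olsson \cite{LO} proposed applying such envelopes to the \emph{blocks} of the pattern, that is, to the rectangles $R\times C\subset\Omega$. This raises two questions. For which patterns do the blocks carry enough information to determine \eqref{problem} up to a factor? And how much is then lost by passing to convex envelopes?

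Regard $\Omega$ as the edge set of a bipartite graph on the rows and columns. We call $\Omega$ a \emph{tree pattern} if this graph has no induced cycle of length at least six and no induced domino. The shortest such cycle and the domino are
$$
\begin{pmatrix}*&*&?\\ ?&*&*\\ *&?&*\end{pmatrix},
\qquad
\begin{pmatrix}*&*&?\\ *&*&*\\ ?&*&*\end{pmatrix},
$$
where $?$ marks a missing entry. The name is explained by Lemma \ref{forest}. The main examples are the \emph{staircases}, in which the sets of columns observed in the different rows are totally ordered by inclusion. They arise from dropout in longitudinal studies, from staggered adoption in panel data \cite{YW}, and from model reduction of time-varying systems \cite{DV}.

In Section \ref{secweights} we define a lower bound $L_K(F)$ for \eqref{problem}, obtained by adding up the Eckart--Young errors of weighted blocks. Our main result, Theorem \ref{main}, is that every tree pattern satisfies
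\begin{equation}\label{mainineq}
L_K(F)\leq E_K(F)\leq 2\min\bigl\{K+1,\ c\log(m+n)\bigr\}\,L_K(F),
\end{equation}
where $c$ is an absolute constant. For every other pattern, no finite factor works when $K=1$. It follows from \eqref{mainineq} that the blockwise convex envelopes, with suitable weights depending on $F$, lose at most the same factor on tree patterns. The weights are found by semidefinite programming, and the proof turns the solution into an approximant without increasing the rank.

The proof starts from an exact formula for staircases and other nested systems of blocks (Theorem \ref{exact}). We then bound the gap of its convex relaxation (Theorem \ref{gap}), and show that the logarithm cannot be removed from that bound (Proposition \ref{sharp}). The same guarantees follow for quasiseparable and hierarchically semiseparable approximation (Corollary \ref{hss}).

The closest earlier results are the following. The relation between the ranks of blocks and the ranks of exact completions was studied in \cite{CJRW}. For triangular patterns, Dewilde and van der Veen \cite{DV} solved the approximation problem in which the error is the largest spectral norm of a block. In the Frobenius norm, the usual estimate for successive truncation has one term for each block, so its factor grows linearly with the number of steps. The approximation scheme in \cite{RSW} takes time exponential in the number of distinct columns of the pattern. The method in \cite{MMW} covers staircases, but it increases the rank and has an additive error proportional to $\|F\|_\Omega^2$. For hierarchically semiseparable matrices, a factor proportional to the depth of the cluster tree is proved in \cite{Amsel}. We are not aware of an earlier efficient method for staircases that keeps the rank $K$ and has a factor that is independent of the size, or logarithmic in it.

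\section{Weighted blocks and convex envelopes}\label{secweights}
We use three facts from \cite[Theorems 1 and 2]{ACO}. The function $\Q_K$ vanishes on matrices of rank at most $K$. For every complete matrix $G$, the function $\Q_K(A)+\|A-G\|^2$ is convex. Its minimum is $\tau_K(G)$.

The submatrix of $A$ on a block $B=R\times C$ is denoted by $A_B$ or $A[R,C]$. A \emph{weighting} is a finite family of blocks $B_s\subset\Omega$ and square matrices $U_s,W_s$ such that
\begin{equation}\label{weighting}
\sum_s\|U_sA_{B_s}W_s\|^2\leq\|A\|_\Omega^2\qquad\text{for all }A.
\end{equation}
Each weighting defines a relaxation of \eqref{problem},
$$\J(A)=\|A-F\|_\Omega^2+\sum_s\Q_K(U_sA_{B_s}W_s).$$
We let $L_K(F)$ be the supremum of $\sum_s\tau_K(U_sF_{B_s}W_s)$ over all weightings.

\begin{proposition}\label{lower}
For every pattern and every weighting, $\J$ is convex and
$$\sum_s\tau_K(U_sF_{B_s}W_s)\leq\inf\J\leq E_K(F).$$
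Moreover, $L_K(F)\leq\sum_B\tau_K(F_B)$, where the sum runs over all blocks.
\end{proposition}
\begin{proof}
Write $\J(A)$ as
$$\Bigl(\|A-F\|_\Omega^2-\sum_s\|U_s(A-F)_{B_s}W_s\|^2\Bigr)+\sum_s\Bigl(\Q_K(U_sA_{B_s}W_s)+\|U_s(A-F)_{B_s}W_s\|^2\Bigr).$$
The first term is a nonnegative quadratic form in $A-F$. Each remaining term is convex and at least $\tau_K(U_sF_{B_s}W_s)$. Since $\J(A)=\|A-F\|_\Omega^2$ when $\Rank A\leq K$, the first assertions follow.

For the last one, fix $B$ and apply \eqref{weighting} to the residual of a best rank $K$ approximation of $F_B$, extended by zero. This shows that the terms with $B_s=B$ contribute at most $\tau_K(F_B)$.
\end{proof}

\section{Nested blocks and an exact formula}\label{secexact}
Consider a finite rooted forest, and denote the parent of a node $v$ by $v^+$. A \emph{nested system} assigns a nonempty block $R_v\times C_v$ to each node, in such a way that
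$$C_v\subset C_{v^+},\qquad R_v\supset R_{v^+},$$
and the column sets of two distinct nodes are disjoint unless one is an ancestor of the other. We write $A_v=A[R_v,C_v]$ and $D_v=R_v\setminus R_{v^+}$, with $D_v=R_v$ at a root. The nodes with $j\in C_v$ form a path towards a root. Hence the rectangles $D_v\times C_v$ partition the union $\Gamma$ of all the blocks. Put
$$e_K(F)=\min\bigl\{\|A-F\|_\Gamma^2:\ \Rank A_v\leq K\text{ for all }v\bigr\}.$$

A staircase gives a nested system whose forest is a path. The sets $C_v$ are the distinct nonempty sets of observed columns, and $R_v$ consists of the rows in which all of $C_v$ is observed. In this case $e_K=E_K$, by Lemma \ref{glue} below.

Vectors and matrices are extended by zeros whenever needed. A \emph{chain} is a family of positive semidefinite matrices $X_v$ on $\C^{C_v}$ with $X_v\succeq\sum_{w^+=v}X_w$. Its \emph{cost} is
$$\Phi_F(X)=\sum_v\tr\bigl(F[D_v,C_v]\,X_v\,F[D_v,C_v]^*\bigr).$$
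A chain $\Pi$ of orthogonal projections is \emph{admissible} if each $\Pi_v$ has corank at most $K$ in $\C^{C_v}$. Every row in $R_v$ belongs to $D_u$ for some $u$ which is $v$ or an ancestor of $v$. For admissible $\Pi$ we therefore have
\begin{equation}\label{kills}
A[D_u,C_u]\Pi_u=0\ \text{ for all }u\quad\Longrightarrow\quad A_v\Pi_v=0\text{ and }\Rank A_v\leq K\ \text{ for all }v.
\end{equation}
It follows that
\begin{equation}\label{projform}
e_K(F)=\min\{\Phi_F(\Pi):\ \Pi\text{ admissible}\}.
\end{equation}
Indeed, given $\Pi$ we take $A[D_v,C_v]=F[D_v,C_v](I-\Pi_v)$. Conversely, given $A$, the projections onto $\ker A_v$ form an admissible chain of cost at most $\|A-F\|_\Gamma^2$.

The first lemma extracts projections from an arbitrary chain at no extra cost. Its proof extends a nonnegative subspace of an indefinite form to a maximal one, a device familiar from Hankel-norm approximation; compare \cite{DV}.

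\begin{lemma}\label{inertia}
For every chain $X$ there is a chain of orthogonal projections $\Pi_v\preceq X_v$ such that the corank of $\Pi_v$ is the number of eigenvalues of $X_v$ that are smaller than $1$.
\end{lemma}
\begin{proof}
We work from the leaves upwards. The projections chosen at the children of $v$ act on disjoint sets of coordinates. Their sum $\Pi_0$ is thus a projection, and $\Pi_0\preceq X_v$.

Restrict attention to the range of $X_v$, which contains that of $\Pi_0$, and put $q=I-X_v^{-1}$ there. A projection $\Pi$ satisfies $\Pi\preceq X_v$ if and only if $X_v^{-1/2}\Pi$ is a contraction, that is, if and only if the form $q$ is nonnegative on the range of $\Pi$. Let $\HH_+$ and $\HH_-$ be the spectral subspaces of $q$ for the nonnegative and the negative eigenvalues. The range of $\Pi_0$ meets $\HH_-$ trivially. It is therefore the graph of a linear map $T$ from a subspace of $\HH_+$ into $\HH_-$, and
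$$\bigl\||q|^{1/2}Tx\bigr\|\leq\bigl\||q|^{1/2}x\bigr\|$$
on that subspace. Hence $|q|^{1/2}T=\Theta|q|^{1/2}$ there, for some contraction $\Theta:\HH_+\to\HH_-$. Since $q$ is invertible on $\HH_-$, this identity extends $T$ to all of $\HH_+$. Let $\Pi_v$ be the projection onto the extended graph. Then $\Pi_0\preceq\Pi_v\preceq X_v$, and the rank of $\Pi_v$ is the number of eigenvalues of $X_v$ that are at least $1$.
\end{proof}

Chains can be produced from error budgets. Assign a positive semidefinite $m\times m$ matrix $Y_j$ to each column $j$, and set
$$\Sigma_v=\sum_{j\in C_v}Y_j[R_v,R_v],\qquad H_v=F_v^*\Sigma_v^{-1}F_v ,$$
where $H_v$ is used only when all $Y_j$ are positive definite.

\begin{lemma}\label{budget}
If all $Y_j\succ0$ and $\delta>0$, then $X_v=(\delta I+H_v)^{-1}$ is a chain, and $\Phi_F(X)\leq\sum_j\tr Y_j$.
\end{lemma}
\begin{proof}
Let $w$ run over the children of $v$, and let $x=\sum_wx_w$ with $x_w\in\C^{C_w}$. Since $R_v\subset R_w$ and $\Sigma_v\succeq\sum_w\Sigma_w[R_v,R_v]$,
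$$x^*H_vx=\max_{\xi\in\C^{R_v}}\bigl(2\re \xi^*F_vx-\xi^*\Sigma_v\xi\bigr)\leq\sum_wx_w^*H_wx_w .$$
Restricting the maximum in $z^*X_vz=\max_x\bigl(2\re x^*z-x^*(\delta I+H_v)x\bigr)$ to such $x$ gives $X_v\succeq\sum_wX_w$.

The singular value decomposition of $\Sigma_v^{-1/2}F_v$ shows that $F_vX_vF_v^*\preceq\Sigma_v$. As the rectangles $D_v\times C_v$ are disjoint,
\[\Phi_F(X)\leq\sum_v\sum_{i\in D_v}\sum_{j\in C_v}(Y_j)_{ii}\leq\sum_j\tr Y_j .\qedhere\]
\end{proof}

\begin{theorem}\label{exact}
For every nested system,
$$e_K(F)=\inf\Bigl\{\sum_j\tr Y_j:\ Y_j\succ0,\quad \sigma_{K+1}\bigl(\Sigma_v^{-1/2}F_v\bigr)\leq1\text{ for all }v\Bigr\}.$$
\end{theorem}
Here singular values beyond the size of a matrix are zero. The condition at $v$ says that this block alone can be approximated within the budget. The theorem shows that the approximants of different blocks can then be made to agree on their overlaps, with total error within the total budget.
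\begin{proof}
If the budget satisfies the conditions, then $(1+\delta)(\delta I+H_v)^{-1}$ has at most $K$ eigenvalues smaller than $1$. Lemmas \ref{inertia} and \ref{budget} give an admissible chain of cost at most $(1+\delta)\sum_j\tr Y_j$. Now use \eqref{projform} and let $\delta\to0$.

Conversely, let $A$ attain $e_K(F)$. Let $z_j$ be column $j$ of $F-A$, with the entries outside $\Gamma$ set to zero, and put $Y_j=z_jz_j^*+\delta I$. Then $\Sigma_v^{-1/2}(F_v-A_v)$ is a contraction and $\Sigma_v^{-1/2}A_v$ has rank at most $K$, so the conditions hold. Finally, $\sum_j\tr Y_j\to e_K(F)$ as $\delta\to0$.
\end{proof}

\section{The semidefinite relaxation and its gap}\label{secgap}
The condition in Theorem \ref{exact} means that $F_vQ_vF_v^*\preceq\Sigma_v$ for some projection $Q_v$ of corank at most $K$. Replacing these projections by their convex hull gives the semidefinite program
\begin{equation}\label{sdp}
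\begin{aligned}
\ell_K(F)=&\min\ \sum_j\tr Y_j\\
&\text{subject to } Y_j\succeq0,\quad 0\preceq Q_v\preceq I,\quad \tr(I-Q_v)\leq K,\quad F_vQ_vF_v^*\preceq\Sigma_v .
\end{aligned}
\end{equation}
Its dual selects the weights for the convex envelopes.

\begin{proposition}\label{dual}
There are matrices $Z_v\succeq0$ such that the blocks $R_v\times C_v$, with $U_v=Z_v^{1/2}$ and $W_v=I$, form a weighting of $\Gamma$, and $\ell_K(F)=\sum_v\tau_K(Z_v^{1/2}F_v)$. In particular $\ell_K(F)\leq e_K(F)$.
\end{proposition}
\begin{proof}
The last constraints in \eqref{sdp} hold strictly for large $Y_j$. There are therefore multipliers $Z_v\succeq0$ such that $\ell_K(F)$ is the infimum of
$$\sum_j\tr Y_j\Bigl(I-\sum_{v:\,j\in C_v}Z_v\Bigr)+\sum_v\tr\bigl(F_v^*Z_vF_vQ_v\bigr)$$
under the remaining constraints. This infimum is finite, so $\sum_{v:\,j\in C_v}Z_v\preceq I$ for each $j$. That gives \eqref{weighting}, column by column. By Ky Fan's principle, the minimum over $Q_v$ is $\tau_K(Z_v^{1/2}F_v)$. If $\Rank A_v\leq K$, this number is at most $\|Z_v^{1/2}(F_v-A_v)\|^2$, which proves the last claim.
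\end{proof}

To bound the gap we need a selection lemma. Its proof adapts the quasi-uniform sampling of Varadarajan \cite{Var}, see also \cite{BP}, to a setting in which the selected objects must also be linearly independent in a quantitative sense.

Let $M\geq1$ be an integer and $\OO$ a finite set of \emph{items}. Each item $o$ occupies a nonempty set $I_o$ of consecutive nodes on a path towards a root, and we write $\OO_v=\{o:v\in I_o\}$. For $o\in\OO_v$ we are given a vector $g_o(v)\in\C^{C_v}$. We assume that
\begin{itemize}
\item[(i)] $1/2<\|g_o(v)\|^2\leq1$;
\item[(ii)] $\sum_{o\in\OO_v}g_o(v)g_o(v)^*\preceq MI$;
\item[(iii)] if $u$ is an ancestor of $v$, then $\|\sum_o a_og_o(u)\|\leq\|\sum_o a_og_o(v)\|$ for all scalars $a_o$, where the sums run over $\OO_u\cap\OO_v$.
\end{itemize}
An item is \emph{far} from a subspace at $v$ if $g_o(v)$ has distance at least $1/2$ from it. A set $J\subset\OO$ is \emph{$k$-good at $v$} if it contains $o_1,\dots,o_k\in\OO_v$, each far at $v$ from the span of the vectors of its predecessors.

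\begin{lemma}\label{select}
There is a random set $J\subset\OO$ which contains each item with probability at most $2/M$, and which is always $k$-good at $v$ whenever $|\OO_v|\geq20kM$.
\end{lemma}
\begin{proof}
If an item is not far from a subspace, then by (i) the projection of its vector onto the subspace has squared norm greater than $1/4$. By (ii), for every subspace of dimension at most $k$,
\begin{equation}\label{near}
\text{at most $4kM$ items of $\OO_v$ fail to be far from it.}
\end{equation}

\emph{Step 1: one value of $k$.} Let $\OO'\subset\OO$, and call $v$ \emph{rich} if $|\OO'\cap\OO_v|\geq8kM$. We colour some items of $\OO'$ with $M$ colours, so that each colour class is $k$-good at every rich node.

Treat the nodes one at a time, parents before children. At a rich node $v$, suppose that some colour occurs fewer than $k$ times in $\OO_v$. Give this colour to an uncoloured item of $\OO'\cap\OO_v$ that is far from the span of the items of that colour in $\OO_v$. Repeat until every colour occurs $k$ times.

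An item of $\OO_v$ that was coloured before $v$ was reached was coloured at an ancestor, and so it belongs to $\OO_{v^+}$. By induction, no colour occurs more than $k$ times in $\OO_v$ while $v$ is being treated. Thus at most $kM$ candidates are excluded for being coloured, and at most $4kM$ by \eqref{near}. The required item therefore exists.

Now list the $k$ items of one colour at a rich node $v$ in the order in which they were coloured. If $o_i$ was coloured at $u$, then $o_1,\dots,o_{i-1}$ belong to $\OO_u$. So $o_i$ is far from their span at $u$, and by (iii) also at $v$. This proves that the class is $k$-good at $v$.

\emph{Step 2: a random sample.} Give the items independent exponential clocks of rate $1/M$, and let $J_0$ consist of those that ring by time $1$. Each item lies in $J_0$ with probability at most $1/M$.

Given $\PP\subset\OO_u$ with $|\PP|\geq12kM$, perform the following \emph{test} at $u$. When an item of $\PP$ rings, accept it if it is far from the span of those already accepted. The test succeeds if $k$ items have been accepted by time $1$.

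An item that has rung is never far from the current span. As long as fewer than $k$ items are accepted, \eqref{near} thus leaves at least $8kM$ far items, none of which has rung. The time needed for $k$ acceptances is therefore stochastically dominated by a sum $\Delta$ of $k$ independent exponential variables of rate $8k$. The test fails with probability at most
$$e^{-4k}\,\mathbb E\,e^{4k\Delta}=e^{-4k}2^k\leq e^{-3k}.$$

\emph{Step 3: repair.} Let $t(o)$ be the node of $I_o$ closest to the root. Order the items by increasing depth of $t(o)$, breaking ties arbitrarily. For $v\in I_o$, let $\PP(o,v)$ consist of $o$ and the items of $\OO_v$ that precede it. All these items occupy the whole path from $v$ to $t(o)$. In particular, $\PP(o,v)$ can only shrink as $v$ moves down $I_o$.

For each $o$ and $k$, take the lowest $v'\in I_o$ with $|\PP(o,v')|\geq12kM$, if there is one. We \emph{flag} $o$ for $k$ if the test of $\PP(o,v')$ at $t(o)$ fails. Apply Step 1 to the items flagged for $k$, and let $J_k$ be one of the $M$ colour classes, chosen uniformly. Put $J=J_0\cup\bigcup_{k\geq1}J_k$. An item lies in $J$ with probability at most $(1+\sum_{k\geq1}e^{-3k})/M\leq2/M$.

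Suppose that $|\OO_v|\geq20kM$ and that $J_0$ is not $k$-good at $v$. Let $o$ be one of the last $8kM$ items of $\OO_v$. Then $|\PP(o,v)|\geq12kM$, so the set tested for $o$ and $k$ is contained in $\PP(o,v)$. If this test had succeeded, (iii) would make $J_0$ $k$-good at $v$. All these $8kM$ items are therefore flagged for $k$. Hence $v$ is rich, and $J_k$ is $k$-good at $v$.
\end{proof}

\begin{theorem}\label{gap}
There is an absolute constant $c_0$ such that every nested system satisfies
$$\ell_K(F)\leq e_K(F)\leq\gamma_0\,\ell_K(F),\qquad \gamma_0=\min\{K+1,\ c_0\log(2N)\},\quad N=\sum_v|C_v|.$$
Given $\delta>0$ and a feasible point of \eqref{sdp} with all $Y_j\succ0$ and value $y$, one can construct a random admissible chain of expected cost at most $(\gamma_0+\delta)y$. The number of arithmetic operations, random draws and spectral decompositions needed is polynomial in $m$, $n$ and $N$.
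\end{theorem}
\begin{proof}
Adding small multiples of $I$ to the $Y_j$ preserves feasibility. By Proposition \ref{dual} and \eqref{projform}, it is therefore enough to give the construction.

Let $h_1\geq h_2\geq\dots$ be the eigenvalues of $H_v$. The constraint $F_vQ_vF_v^*\preceq\Sigma_v$ is equivalent to $H_v^{1/2}Q_vH_v^{1/2}\preceq I$. Evaluating $\tr(I-Q_v)\leq K$ in an eigenbasis of $H_v$ gives
\begin{equation}\label{harm}
\sum_{k=1}^r\frac1{h_k}\geq r-K\qquad\text{whenever }h_r>0 .
\end{equation}
Taking $r=K+1$ shows that at most $K$ of the $h_k$ exceed $K+1$. Apply Lemma \ref{inertia} to the chain $(K+1+\delta)(\delta I+H_v)^{-1}$. By Lemma \ref{budget}, the result is an admissible chain of cost at most $(K+1+\delta)y$. It remains to achieve the logarithmic factor.

\emph{A preliminary approximation.} The chain $X_v=82(I+H_v)^{-1}$ has cost at most $82y$. Let $\Pi_v\preceq X_v$ be given by Lemma \ref{inertia}, and put
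$$P_v=I-\Pi_v,\qquad r_v=\Rank P_v,\qquad d_v=r_v-K,\qquad \rho_v=P_vX_vP_v .$$
We must remove $d_v$ further dimensions at each node where $d_v\geq1$.

The eigenvalues of $X_v$ that are smaller than $1$ are $\lambda_k=82/(1+h_k)$ for $k\leq r_v$. For these we have $h_k>81$, and hence $\lambda_k\geq81/h_k$. By interlacing, the $k$th smallest eigenvalue of $\rho_v$ on the range of $P_v$ is at least $\lambda_k$. Thus \eqref{harm} yields
\begin{equation}\label{mass}
\tr\rho_v(I+\rho_v)^{-1}\geq\sum_{k\leq r_v}\frac{\lambda_k}2\geq\frac{81}2\,d_v .
\end{equation}

\emph{The items.} Write each increment $X_v-\sum_{w^+=v}X_w$ as a sum of at most $|C_v|$ terms $x_ex_e^*$. There are at most $N$ vectors $x_e$ altogether. If $\EE_v$ indexes those introduced at $v$ or at its descendants, then $X_v=\sum_{e\in\EE_v}x_ex_e^*$.

Put $G_v=(I+\rho_v)^{-1/2}P_v$. For $x\in\C^{C_v}$, the formula for regularized least squares gives
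$$\|G_vx\|^2=\min_{(a_e)}\ \Bigl\|P_v\Bigl(x-\sum_{e\in\EE_v}a_ex_e\Bigr)\Bigr\|^2+\sum_{e\in\EE_v}|a_e|^2 .$$
Both $\EE_v$ and the range of $\Pi_v$ grow towards the root. Hence $\|G_ux\|\leq\|G_vx\|$ when $u$ is an ancestor of $v$. The formula also shows that $\|G_vx_e\|\leq1$ for $e\in\EE_v$. Furthermore,
\begin{equation}\label{frame}
\sum_{e\in\EE_v}G_vx_ex_e^*G_v^*=\rho_v(I+\rho_v)^{-1}\preceq I .
\end{equation}

Let $p=\lceil\log_2N\rceil$ and $M=2^p$. For each $e$ and each $0\leq i\leq p$, create $2^{p-i}$ items with vectors $g(v)=2^{i/2}G_vx_e$. These items occupy the nodes $v$ for which $e\in\EE_v$ and $1/2<\|g(v)\|^2\leq1$. Items that occupy no node are discarded. The monotonicity of $\|G_vx\|$ shows that the occupied nodes are consecutive and that (iii) holds.

At a given node each $e$ is represented by at most one value of $i$, so \eqref{frame} gives (ii). If $e\in\EE_v$ and $\|G_vx_e\|^2>1/(2M)$, then $e$ is represented at $v$ by at least $M\|G_vx_e\|^2$ items. The other vectors contribute at most $1/2$ to the trace of \eqref{frame}. By \eqref{mass},
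$$|\OO_v|\geq M\Bigl(\frac{81}2d_v-\frac12\Bigr)\geq40d_vM\qquad\text{when }d_v\geq1 .$$
Lemma \ref{select} thus provides a set $J$ that is $2d_v$-good at each of these nodes.

\emph{The final chain.} Let $S_v$ be the sum of $2^ix_ex_e^*$ over all items of $J$ with $e\in\EE_v$, whether or not they occupy $v$. Then $S$ is a chain, and
\begin{equation}\label{mean}
\mathbb E\,S_v\preceq2(p+1)X_v .
\end{equation}
Suppose that $d=d_v\geq1$. The Gram matrix of the $2d$ vectors witnessing goodness has determinant at least $16^{-d}$ and trace at most $2d$. The product of its $d$ largest eigenvalues is at most $2^d$, so the product of its $d$ smallest ones is at least $32^{-d}$. It therefore has at least $d$ eigenvalues that are at least $1/32$. The same is then true of $G_vS_vG_v^*$, and of $P_vS_vP_v$, since $(I+\rho_v)^{-1/2}$ is a contraction.

We have $P_vS_vP_v\preceq2S_v+2\Pi_vS_v\Pi_v$. With $\beta=1+64\max_v\tr S_v$, it follows that
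$$X'_v:=64S_v+\beta\Pi_v\succeq32P_vS_vP_v+\Pi_v .$$
So $X'$ is a chain, and at every node at most $K$ of its eigenvalues are smaller than $1$. Lemma \ref{inertia} gives an admissible chain $\Pi'\preceq X'$.

To estimate its cost, define $F'$ on $\Gamma$ by $F'[D_v,C_v]=F[D_v,C_v]P_v$. Then $\Phi_{F'}(\Pi)=0$ and $\|F-F'\|_\Gamma^2=\Phi_F(\Pi)\leq82y$. Since $X_v\preceq82I$,
$$\Phi_{F'}(X)\leq2\Phi_F(X)+164\|F-F'\|_\Gamma^2\leq166\cdot82\,y .$$
Finally,
$$\Phi_F(\Pi')\leq2\|F-F'\|_\Gamma^2+2\Phi_{F'}(X')\leq164y+128\,\Phi_{F'}(S).$$
By \eqref{mean}, the expectation of the right-hand side is at most an absolute constant times $(p+1)y$. There are at most $4N^2$ items and every step above is explicit, which gives the operation count.
\end{proof}

\begin{proposition}\label{sharp}
For every $K$ there is a staircase with $m=2K$ and $n=K(K+1)$, and a matrix $F$, such that $e_K(F)>0$ and
$$e_K(F)\geq\tfrac14\log(m+n)\,\ell_K(F).$$
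\end{proposition}
\begin{proof}
Divide the columns into $K$ groups of size $K+1$. Group $t$ is observed in the rows $i\geq t$. In this group, $F$ is an identity matrix in rows $t,\dots,t+K$ and is zero elsewhere. The $K$ identity blocks are disjoint, so $e_K(F)\geq K$.

Node $t$ has the rows $i\geq t$ and the groups $1,\dots,t$. The nonzero rows of $F_t$ are the rows $t+k$ with $0\leq k\leq K$. They are orthogonal, and row $t+k$ has squared norm at most $K+1-k$.

Let $\eta=(1+\frac12+\dots+\frac1{K+1})^{-1}$. Put $Y_1=\eta I$, and $Y_j=0$ for $j>1$. Let $Q_t$ be the identity on $\ker F_t$, and give it the eigenvalue $\eta/(K+1-k)$ in the direction of row $t+k$. This point is feasible in \eqref{sdp}, so $\ell_K(F)\leq2K\eta$. The claim follows since $1/\eta\geq\log(K+2)\geq\frac12\log(m+n)$.
\end{proof}

\section{Tree patterns}\label{sectree}
Consider a forest with directed edges, and a map $\pi$ that attaches each row and each column to a node. We say that it \emph{represents} $\Omega$ if $(i,j)\in\Omega$ precisely when there is a directed path, possibly of length zero, from the node $\pi(j)$ of column $j$ to the node $\pi(i)$ of row $i$. Each node $v$ then has a block $R_v\times C_v$, formed by the rows that can be reached from $v$ and the columns from which $v$ can be reached. As before, we write $A_v=A[R_v,C_v]$. Apart from rows and columns with no observations, a staircase is represented by one directed path, with the blocks described in Section \ref{secexact}.

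\begin{lemma}\label{forest}
Every tree pattern is represented by a forest with at most $m+n$ nodes.
\end{lemma}
\begin{proof}
We treat each connected component separately and use the following theorem of Bandelt and Mulder \cite{BM}. A connected bipartite graph with no induced domino and no induced cycle of length at least six can be built from one vertex by repeatedly adding either a vertex of degree one, or a vertex with the same neighbours as an existing vertex.

Attach the first vertex to a single node. Attach a copy of a row or column to the same node as the original. If a new row is adjacent only to column $j$, create a node $u$ with an edge $u\to\pi(j)$, move column $j$ to $u$, and attach the new row to $u$. If a new column is adjacent only to row $i$, create an edge $\pi(i)\to u$ to a new node, move row $i$ to $u$, and attach the new column to $u$. Each operation preserves the representation and adds at most one node.
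\end{proof}

The forest can be found by deleting vertices of degree one and duplicates, one at a time. The next lemma is a version of the usual state space realization \cite{DV}.

\begin{lemma}\label{glue}
Suppose that a forest represents $\Omega$ and that $\Rank A_v\leq K$ for every node. Then $A$ is, on $\Omega$, a limit of matrices of rank at most $K$.
\end{lemma}
\begin{proof}
Factor $A_v=U_vW_v$, where $U_v$ is injective and has at most $K$ columns. For an edge $u\to v$, both factorizations describe $A[R_v,C_u]$. Applying a left inverse of $U_v$ shows that the columns of $W_v$ indexed by $C_u$ equal $T_{uv}W_u$ for some matrix $T_{uv}$. Pad with zeros so that all inner dimensions are $K$. For $(i,j)\in\Omega$, with path $\pi(j)=v_0\to\dots\to v_k=\pi(i)$, we obtain
$$A_{ij}=a_i\,T_{v_{k-1}v_k}\cdots T_{v_0v_1}\,b_j ,$$
where $a_i$ is row $i$ of $U_{\pi(i)}$ and $b_j$ is column $j$ of $W_{\pi(j)}$.

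For small $\delta>0$ all the matrices $T_{uv}+\delta I$ are invertible. Since a forest has no cycles, there are invertible matrices $G_v$ with $T_{uv}+\delta I=G_vG_u^{-1}$ on every edge. The complete matrix with entries $(a_iG_{\pi(i)})(G_{\pi(j)}^{-1}b_j)$ has rank at most $K$, and it tends to $A$ on $\Omega$ as $\delta\to0$.
\end{proof}

We can now prove \eqref{mainineq} and its converse.

\begin{theorem}\label{main}
There is an absolute constant $c$ such that the following holds with $\gamma=\min\{K+1,\ c\log(m+n)\}$.
\begin{itemize}
\item[(a)] If $\Omega$ is a tree pattern, then for all $K$ and $F$ there is a weighting with
$$E_K(F)\leq2\gamma\sum_s\tau_K(U_sF_{B_s}W_s)\leq2\gamma\inf\J .$$
For every $\delta>0$, a random matrix $A$ with $\Rank A\leq K$ and $\mathbb E\|A-F\|_\Omega^2\leq2\gamma E_K(F)+\delta$ is obtained by applying Theorem \ref{gap} and Lemma \ref{glue} to sufficiently accurate solutions of two programs \eqref{sdp} of polynomial size. For staircases, $2\gamma$ can be replaced by $\gamma$.
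\item[(b)] If $\Omega$ is not a tree pattern, there is no constant $\kappa$ such that $E_1(F)\leq\kappa\sum_B\tau_1(F_B)$ for all $F$. Consequently there is none such that $E_1(F)\leq\kappa L_1(F)$ for all $F$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Represent $\Omega$ as in Lemma \ref{forest}, and choose a root in each component. Call a node \emph{ascending} if it is a root or if its edge to its parent points towards the parent. Call it \emph{descending} otherwise. No edge leads from a descending node to an ascending one. Edges between ascending nodes point from child to parent, and edges between descending nodes point from parent to child.

The ascending nodes reachable from a given column therefore lie on one path towards the root. So the ascending nodes, with the edges between them, form a nested system once empty blocks are discarded. In the same way, the descending nodes form a nested system for the adjoint matrix. Denote the quantities of Theorem \ref{gap} for these two systems by $e',\ell'$ and $e'',\ell''$. Both systems have $N\leq(m+n)^2$, so $e'\leq\gamma\ell'$ and $e''\leq\gamma\ell''$ for a suitable $c$.

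Take an admissible chain for each system. Write $P_u=I-\Pi_u$, acting on $\C^{C_u}$, for ascending $u$. Write $P_w=I-\Pi_w$, acting on $\C^{R_w}$, for descending $w$. We define $A$ on $\Omega$ by
\begin{align*}
A[\{i\},C_u]&=F[\{i\},C_u]\,P_u&&\text{if row $i$ is attached to an ascending node }u,\\
A[R_w,\{j\}]&=P_w\,F[R_w,\{j\}]&&\text{if column $j$ is attached to a descending node }w,\\
A[R_w,C_u]&=P_w\,F[R_w,C_u]\,P_u&&\text{if $u\to w$, with $u$ ascending and $w$ descending.}
\end{align*}
These rectangles partition $\Omega$. They correspond to paths with only ascending nodes, paths with only descending nodes, and paths with exactly one change of type.

For ascending $u$, the rectangle $D_u\times C_u$ is the union of the rectangles of the first and third kind that involve $u$. Hence $A[D_u,C_u]\Pi_u=0$, and \eqref{kills} shows that $\Rank A_v\leq K$ at all ascending nodes. The descending nodes are treated symmetrically. On a rectangle of the third kind, with $G=F[R_w,C_u]$, we have
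\begin{equation}\label{twosided}
\|G-P_wGP_u\|^2=\|G\Pi_u\|^2+\|\Pi_wGP_u\|^2\leq\|G\Pi_u\|^2+\|\Pi_wG\|^2 .
\end{equation}
Thus $\|A-F\|_\Omega^2$ is at most the sum of the costs of the two chains. Lemma \ref{glue} now gives
$$E_K(F)\leq e'+e''\leq\gamma(\ell'+\ell'')\leq2\gamma\max\{\ell',\ell''\}.$$
Proposition \ref{dual} supplies the weighting. Proposition \ref{lower} gives the comparison with $\inf\J$, and also $\ell',\ell''\leq E_K(F)$. Using the random chains of Theorem \ref{gap} in this construction gives the asserted matrix. For a staircase we root the path at its last node. All nodes are then ascending, and $\ell''=0$.

(b) Choose rows and columns that induce a cycle of length at least six, or a domino. We prescribe $F$ on this subpattern and set all other entries to zero. The nonzero entries of any $F_B$ then lie in a block of the subpattern.

Let the cycle have the entries $(i,i)$ and $(i,i+1)$, with indices modulo $k\geq3$. Put $F_{ii}=1$ and $F_{i,i+1}=0$. Every block of the cycle has only one row or only one column, so $\tau_1(F_B)=0$ for all $B$. On the other hand, matrices of rank at most one satisfy $\prod_iA_{ii}=\prod_iA_{i,i+1}$. This closed condition fails for $F$, so $E_1(F)>0$.

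On the domino, take
$$F=\begin{pmatrix}1&\varepsilon&?\\ \varepsilon&0&0\\ ?&0&1\end{pmatrix},\qquad0<\varepsilon\leq1 .$$
Only the upper left $2\times2$ block has rank two, and replacing its zero by $\varepsilon^2$ reduces the rank to one. Hence $\tau_1(F_B)\leq\varepsilon^4$ for all $B$. Matrices of rank at most one satisfy
$$A_{12}A_{21}A_{33}=A_{11}A_{23}A_{32}.$$
If $\|A-F\|_\Omega\leq\varepsilon/4$, the left side has modulus at least $27\varepsilon^2/64$ and the right side has modulus at most $5\varepsilon^2/64$. So $E_1(F)\geq\varepsilon^2/16$, and we let $\varepsilon\to0$. The statement about $L_1$ follows from Proposition \ref{lower}.
\end{proof}

We end with two applications to complete $n\times n$ matrices, $n\geq2$. A matrix is \emph{quasiseparable of order $K$} if all submatrices strictly below or strictly above the diagonal have rank at most $K$. Next, let $\{1,\dots,n\}$ be split recursively into clusters $C_v$ along a binary tree, and let $R_v$ be the complement of $C_v$. A matrix is \emph{hierarchically semiseparable (HSS) of order $K$} if $A[R_v,C_v]$ and $A[C_v,R_v]$ have rank at most $K$ for every node other than the root.

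\begin{corollary}\label{hss}
Let $\gamma=\min\{K+1,\ c_1\log n\}$, where $c_1$ is a suitable absolute constant. Rounding two programs \eqref{sdp} gives a quasiseparable matrix of order $K$ whose expected squared distance to $F$ is, up to any additive tolerance, at most $\gamma$ times the optimum. The same holds for HSS matrices with the factor $2\gamma$, for every binary cluster tree, whatever its depth.
\end{corollary}
\begin{proof}
The strictly lower and strictly upper triangles are disjoint staircases, so the first claim follows from Theorem \ref{gap}.

For the second, the blocks $R_v\times C_v$ form a nested system in which $D_v$ is the cluster of the sibling of $v$. Apply Theorem \ref{gap} to $F$ and to $F^*$. In both cases $e_K$ is at most the optimal squared HSS error. Let $P_v$ and $P'_v$ be the complements of the resulting projections. For each ordered pair of siblings $u,w$, put $A[C_w,C_u]=P'_wF[C_w,C_u]P_u$, and keep the diagonal blocks of $F$ at the leaves. By \eqref{kills}, $A$ is HSS of order $K$. The error bound follows from \eqref{twosided}.
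\end{proof}

\section{Conclusions}
The singular values of the observed blocks control the fixed rank approximation error, for all ranks and all data, precisely on tree patterns. On these patterns, weighted convex envelopes and rounding lose a factor that is at most linear in the rank and at most logarithmic in the size.

We have not tried to optimize the absolute constants. Proposition \ref{sharp} concerns the program \eqref{sdp}, whose weights act on one side of each block. We do not know whether its gap is always $O(\log(K+1))$, nor whether weights on both sides allow an absolute constant in \eqref{mainineq}.

\begin{thebibliography}{99}
\bibitem{Amsel} N.~Amsel, T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, C.~Musco and D.~Persson. Quasi-optimal hierarchically semi-separable matrix approximation. arXiv:2505.16937, 2025.
\bibitem{ACO} F.~Andersson, M.~Carlsson and C.~Olsson. Convex envelopes for fixed rank approximation. \emph{Optimization Letters}, 11, 2017. arXiv:1608.07731.
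\bibitem{BM} H.-J.~Bandelt and H.~M.~Mulder. Distance-hereditary graphs. \emph{Journal of Combinatorial Theory, Series B}, 41:182--208, 1986.
\bibitem{BP} N.~Bansal and K.~Pruhs. Weighted geometric set multi-cover via quasi-uniform sampling. In \emph{European Symposium on Algorithms}, 2012.
\bibitem{CJRW} N.~Cohen, C.~R.~Johnson, L.~Rodman and H.~J.~Woerdeman. Ranks of completions of partial matrices. In \emph{Operator Theory: Advances and Applications}, volume 40. Birkh\"auser, 1989.
\bibitem{DV} P.~Dewilde and A.-J.~van der Veen. \emph{Time-Varying Systems and Computations}. Kluwer, 1998.
\bibitem{EY} C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1:211--218, 1936.
\bibitem{GG} N.~Gillis and F.~Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM Journal on Matrix Analysis and Applications}, 32:1149--1165, 2011.
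\bibitem{LO} V.~Larsson and C.~Olsson. Convex low rank approximation. \emph{International Journal of Computer Vision}, 120:194--214, 2016.
\bibitem{MMW} C.~Musco, C.~Musco and D.~P.~Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. In \emph{Innovations in Theoretical Computer Science}, 2021.
\bibitem{RSW} I.~Razenshteyn, Z.~Song and D.~P.~Woodruff. Weighted low rank approximations with provable guarantees. In \emph{ACM Symposium on Theory of Computing}, 2016.
\bibitem{Var} K.~Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In \emph{ACM Symposium on Theory of Computing}, 2010.
\bibitem{YW} Y.~Yan and M.~J.~Wainwright. Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665, 2024.
\end{thebibliography}

\end{document}
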